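# Sharp Error Rates for Spatial Clustering via Potts Markov Random Fields on Randomly Shifted Grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** Time-series images are often clustered by classifying each pixel separately and then smoothing the labels with a Markov random field. We study smoothing by the posterior mode under a Potts prior with nonnegative, translation-invariant pair weights, whose range is at most a small fixed fraction of the image side. The image has $n$ pixels on a randomly shifted grid in dimension $D\ge2$, with two classes and a boundary of bounded curvature. The first-stage errors are weakly dependent, with probabilities in a compact subset of $(0,1/2)$. Among weights that decrease with distance, the best worst-case misclassification rate has exact order $n^{-(4D-2)/(D(3D-1))}$, which is $n^{-3/5}$ in the plane. A square window attains this rate, and no data-driven tuning improves it. The minimax exponent $2/(D+1)$ is missed for an arithmetic reason. In the plane, dividing each window weight by the greatest common divisor of the offset's coordinates gives the minimax rate $n^{-2/3}$. A banded version keeps this rate for any fixed number of classes, with corners and transversal junctions. For $D\ge3$, no nonrandom choice of weights attains the minimax exponent.

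**Short Title:** Error Rates for Clustering via Potts Fields

# 1 Introduction

In calcium imaging and functional magnetic resonance imaging, every pixel carries a time-series, and a basic task is to find the regions whose series behave alike. Nguyen et al. (2016) divide this task in two. Stage 1 allocates each pixel through a mixture of autoregressions (MoAR), without modeling the joint law of the pixels. Stage 2 smooths the allocations with a Markov random field (MRF), in which each pixel interacts equally with all others in a square window of radius $d$. An information criterion selects $d$.

Their theory concerns the parameter estimators and the algorithms. The gain in clustering accuracy, which is the purpose of Stage 2, is shown by simulation. This leaves open how accurate MRF smoothing can be, how large the window should be, and whether equal weights are the right ones.

We answer these questions for the standard form of MRF smoothing, the posterior mode under a Potts prior (Geman and Geman, 1984; Besag, 1986). For two classes it is computed by a minimum cut (Greig et al., 1989). It differs from the one-pass relabeling rule of Nguyen et al. (2016), about which we make no claim.

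Boundary estimation has an extensive theory. For boundaries of bounded curvature and a random design, the minimax rate is $n^{-2/(D+1)}$; see Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). In Donoho (1999), Li and Ghosal (2017), Syring and Martin (2020), and Kim and Ohn (2026), nearly optimal rates are obtained by parametrizing the boundary. In Hall and Raimondo (1997, 1998), it is shown that a regular grid permits sub-pixel accuracy on average, in a way that depends on the arithmetic of the boundary's slope. Median filters are analyzed in Arias-Castro and Donoho (2009), and level sets of total variation estimates in Chambolle et al. (2017). Large MRF neighborhoods are used in Boykov and Kolmogorov (2003) and Krähenbühl and Koltun (2011). These works do not give the error rate of Potts smoothing.

Table 1 summarizes our results for two classes. The upper bounds require Assumption (A1) below, and the lower bounds for Potts priors require (A2) and the restriction on the range.

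Table 1: Worst-case expected fraction of misclassified pixels, for boundaries of bounded curvature on a randomly shifted grid.

| Method | $D=2$ | $D=3$ |
|---|---|---|
| Potts, nonrandom weights of bounded range | at least $n^{-1/2}$ | at least $n^{-1/3}$ |
| Potts, best weights that decrease with distance | $n^{-3/5}$ | $n^{-5/12}$ |
| Potts, best nonrandom weights | $n^{-2/3}$ | between $n^{-3/7}$ and $n^{-5/12}$ |
| Best estimator of any kind (independent pixels) | $n^{-2/3}$ | $n^{-1/2}$, up to a logarithm |

Two requirements compete. To overrule a Stage 1 error near the boundary, the prior must put weight on offsets that are nearly tangent to it. To preserve shallow ripples, it must not put too much weight in any one lattice hyperplane. We prove that both requirements are necessary, and that slightly stronger versions are sufficient. The exponents then follow from the geometry of numbers.

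Several of our tools are adapted from elsewhere. The upper bound uses a smoothed lattice version of the nonlocal calibrations of Cabré (2020) and Pagliari (2020). The lower bound uses a Caccioppoli-type comparison, as in minimal surface theory. The special role of rational directions is familiar for periodic surface energies (Chambolle et al., 2014). Restricting a minimum cut to a band is an idea found in Lombaert et al. (2005).

Section 2 describes the images and Stage 1. Section 3 gives the results for two classes. Section 4 treats many classes, and Section 5 concludes. The longer proofs are in the appendices.

# 2 Marginal Clustering

Throughout, $D\ge2$ is fixed, $L$ is a sufficiently large integer, and $|\cdot|$ is the Euclidean norm or the cardinality. The positive constants $c,C$ may change from line to line. They depend only on the fixed constants of the model, and not on $L$ or the scene.

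## 2.1 Scenes

Let $U$ be uniform on $[0,1)^D$. The *pixels* are the points of $\mathbb Z^D+U$. The *image* is $[0,L)^D$, and it contains $n=L^D$ pixels. The expected number of pixels in a measurable set equals its volume.

**Definition 1.** A function $\varphi\in C^1(\mathbb R^D)$ is *$\rho$-regular* if $|\nabla\varphi|\le1/\rho$, if $\nabla\varphi$ is $1/(\rho L)$-Lipschitz, and if $|\nabla\varphi|\ge1$ wherever $|\varphi|\le\rho L$. A *scene* is a set $A=\{\varphi>0\}\subset(0,L)^D$ with $\varphi$ $\rho$-regular.

Any fixed $C^2$ domain with closure in $(0,1)^D$, dilated by $L$, is a scene for small $\rho$. The true label of pixel $s$ is $z^*_s=\mathbb I(s\in A)$. If an estimator mislabels $N$ pixels, its risk is

$$\mathcal R=L^{1-D}\sup_A\mathbb EN .$$

Thus $\mathcal R$ measures the mean displacement of the boundary in pixel widths, and $\mathcal R/L$ is the misclassified fraction. The random shift is needed for $\mathcal R\to0$. Without it, bumps of height $O(1/L)$ could switch the pixels of a lattice hyperplane one at a time.

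**Fact 1.** *If $\varphi$ is $\rho$-regular and $Q$ is a cube of side $\ell\le L$, then $\operatorname{vol}(Q\cap\{|\varphi|\le u\})\le Cu\ell^{D-1}$ for all $u>0$.*

This is trivial for $u>\rho L$. Otherwise, divide $Q$ into a bounded number of cubes of side at most $\rho L/(2D)$. On each one that meets the set, some partial derivative has constant sign and modulus at least $1/(2\sqrt D)$.

**Fact 2.** *There is a unit vector $\nu_*$ such that $|v\cdot\nu_*|\ge c|v|^{1-D}$ for all nonzero $v\in\mathbb Z^D$.*

This is classical. Take $\nu_*$ proportional to $(2^{j/D})_{j=0}^{D-1}$. The algebraic integer $\sum_jv_{j+1}2^{j/D}$ has norm of modulus at least 1, and its conjugates are $O(|v|)$.

The lower bounds use *test scenes*. Fix a small $\kappa=\kappa(D)>0$ and a smooth function $\Phi(x,y)$ on $\mathbb R^{D-1}\times\mathbb R$ that has 0 as a regular value, equals $-y$ on $[-5\kappa,5\kappa]^D$, and is a negative constant outside the ball of radius $1/10$. Choose orthonormal coordinates $(x,y)$ centered at $(L/4,L/2,\dots,L/2)$, with the $y$-axis along a given unit vector $\nu$. Let $f(x)$ satisfy $|f|\le1$, $|\nabla f|\le1/2$, and $\|\nabla^2f\|\le2/L$.

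A fixed multiple of $L\Phi(x/L,(y-f(x))/L)$ is then $\rho_0$-regular, for some $\rho_0=\rho_0(D)\le1$. Writing $K_j=[-j\kappa L,j\kappa L]^D$, the resulting scene coincides with $\{y<f(x)\}$ on $K_4$. We call this a *face* with normal $\nu$ and profile $f$. A second face can be added in the same way at $(3L/4,L/2,\dots,L/2)$. From now on, $\rho\le\rho_0$ is fixed.

## 2.2 Mixture of Autoregressions Models

In the MoAR model, the series $Y_s$ at a pixel of class $i$ is a Gaussian autoregression of fixed length, with density $f_i(\cdot;\theta)$. Given an estimate $\hat\theta$, Stage 1 sets $\hat c_s=\arg\max_i\hat\pi_if_i(Y_s;\hat\theta)$. Put $\xi_s=1$ if $\hat c_s$ is correct and $\xi_s=-1$ otherwise. We use only the following properties, with constants $a,\lambda,\epsilon\in(0,1]$ that do not depend on the scene or on $L$.

**(A1)** There is an event $G$ with $\mathbb P(G^c)\le1/n$ such that, for every set $E$ of image pixels,

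$$\mathbb E\Big[\mathbb I_G\exp\Big(-\lambda\sum_{s\in E}\xi_s\Big)\,\Big|\,U\Big]\le e^{-a|E|}.$$

**(A2)** For every image pixel, $\mathbb P(\xi_s=-1\mid U)\ge\epsilon$.

Neither assumption specifies the joint law of the series.

**Proposition 1.** *Suppose that the following hold given $U$. The series in two sets of pixels are independent whenever the sets are more than a fixed integer $\chi$ apart in maximum norm. For some parameter set $\Theta_0$, $\mathbb P(\hat\theta\notin\Theta_0)\le1/n$. Each pixel is misallocated by some $\theta\in\Theta_0$ with probability at most $1/2-\eta$, where $\eta>0$. Then (A1) holds. If each pixel is also misallocated by all $\theta\in\Theta_0$ with probability at least $2\epsilon$, then (A2) holds.*

*Proof.* Let $G=\{\hat\theta\in\Theta_0\}$. Put $\xi'_s=-1$ if some $\theta\in\Theta_0$ misallocates $s$, and $\xi_s'=1$ otherwise. Then $\xi_s\ge\xi_s'$ on $G$, and $\xi'_s$ has conditional mean at least $2\eta$.

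As in Janson (2004), split the pixels into $k=(\chi+1)^D$ families of independent variables. The inequalities of Hölder and Hoeffding bound the expectation in (A1) by $\exp\{(-2\eta\lambda+k\lambda^2/2)|E|\}$. Take $\lambda=2\eta/k$. The last claim holds once $n\ge1/\epsilon$. $\square$

The concentration of $\hat\theta$ is an assumption here. It is automatic when the parameter is fixed in advance.

## 2.3 The Benchmark Rate

The classical exponent carries over to the shifted grid. We include the standard arguments for completeness.

**Proposition 2.** *(a) Under (A1), some estimator based on the Stage 1 labels has $\mathcal R\le CL^{-(D-1)/(D+1)}\log L$.*

*(b) Suppose that, given $U$, the series are independent, with fixed class densities satisfying $\int\min(f_0,f_1)>0$. Then every estimator, even one that uses $U$ and the entire series, has $\mathcal R\ge cL^{-(D-1)/(D+1)}$.*

*Proof.* (a) Tile the image by cubes of side $\ell\asymp L^{1/(D+1)}$. In each cube $Q$, consider the at most $L^C$ labelings cut out by half-spaces. Minimize the number of disagreements with $\hat c$, plus a penalty $K\log L$ if the labeling is nonconstant. A labeling with error set $E$ has $\sum_E\xi_s$ more disagreements than $z^*$.

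If $Q$ misses the boundary, then (A1) bounds the probability of $G$ and an error in $Q$ by $L^{C-\lambda K}+e^{-c\ell^D}$. This is negligible for large $K$.

By Fact 1, there are $O((L/\ell)^{D-1})$ other cubes. In each, linearizing $\varphi$ gives a candidate with $b_Q$ errors, where $\mathbb Eb_Q\le C\ell^{D+1}/L\le C$. By (A1), the number $N_Q$ of errors satisfies $\mathbb E[\mathbb I_Ge^{aN_Q}\mid U]\le L^{C+K}e^{b_Q}$. Jensen's inequality gives $\mathbb E\,\mathbb I_GN_Q\le C\log L$.

(b) Take a face with normal $\nu_*$. Let its profile consist of $\asymp(L/\ell)^{D-1}$ disjoint bumps, of width $\ell=c'L^{1/(D+1)}$ and height $c\ell^2/L$, each present independently with probability $1/2$. For small $c'$, Fact 2 shows that each bump contains at most one pixel. Even when all other bumps are known, that pixel is mislabeled with probability at least $\frac12\int\min(f_0,f_1)$. The expected number of such pixels is of order $L^{D-1}\ell^2/L$. $\square$

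# 3 Markov Random Field

A *kernel* is an even, finitely supported function $w:\mathbb Z^D\setminus\{0\}\to[0,\infty)$. Its *range* is the largest $|v|$ in its support. Put $h_s=2\hat c_s-1$. The Stage 2 estimate $\hat z$ is any minimizer of

$$H(z)=-\sum_sh_sz_s+\sum_{\{s,s'\}}w(s'-s)\,|z_s-z_{s'}|\tag{1}$$

over the binary labelings that vanish outside the image. Write $\mathcal R(w)$ for its risk. Up to scale and an additive constant, (1) is the negative log-posterior for a Potts prior with no external field, under a working model of independent, symmetric label errors.

## 3.1 Conditions for Accuracy

For a unit vector $\nu$, define the *slab weight*, the *cone tension*, and the *total tension* by

$$S(\nu,\delta,r)=\sum_{\substack{|v|\le r\\|v\cdot\nu|\le\delta}}w(v),\qquad T(\nu,\alpha,r)=\sum_{\substack{|v|\le r\\|v\cdot\nu|\le\alpha|v|}}w(v)|v|,\qquad\tau=\sum_vw(v)|v|.$$

Let $I=\lceil\log_2L\rceil$.

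**Theorem 1.** *Assume (A1). There are constants $c_0,C_0$ with the following property. Let $1/L\le\delta\le1$ and $r=\sqrt{\delta L}$. Suppose that a nonrandom kernel has range at most $c_0r$, and that for every $\nu$,*

$$T(\nu,\delta/r,r)\le c_0r,\tag{2}$$

$$S(\nu,2^i\delta,c_0r/i)\ge C_0\,i\qquad(i=1,\dots,I).\tag{3}$$

*Then $\mathcal R(w)\le C\delta$.*

**Theorem 2.** *Assume (A2). There are constants $c_1,C_1$ with the following property. Let $1/L\le\delta\le1$. Suppose that a nonrandom kernel has range at most $\kappa L$, and that $\mathcal R(w)\le c_1\delta$. Then $\tau\le C_1L$, and for every $\nu$ and every $r\in[\sqrt{\delta L},c_1L]$,*

$$T(\nu,c_1\delta/r,r)\le C_1r,\qquad S(\nu,\delta,\infty)>1/4.\tag{4}$$

The proofs are in Appendices I and II. For kernels of range at most $c_0r/I$, condition (3) follows from $S(\nu,\delta,\infty)\ge C_0I$. For such kernels, the necessary and the sufficient conditions differ only by constants and one logarithmic factor.

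Taking $\nu=\nu_*$ and $\delta=cd^{1-D}$ in (4) shows that accuracy requires a long range.

**Corollary 1.** *Under (A2), a nonrandom kernel of range at most $d$, where $1\le d\le L^{1/D}$, has $\mathcal R(w)\ge cd^{1-D}$.*

## 3.2 Kernels that Decrease with Distance

**Definition 2.** A kernel is *decreasing* if $w(v)\le w(v')$ whenever $|v|\ge D|v'|$.

This includes every finitely supported, nonincreasing function of an $\ell^q$ norm, such as truncated Gaussian and power-law weights. It also includes the *window kernel* $w(v)=J\,\mathbb I(|v|_\infty\le d)$, which has the neighborhoods of Nguyen et al. (2016).

**Theorem 3.** *(a) Assume (A1). For each sufficiently large constant $J$, there are $c,C$ such that the window kernel has $\mathcal R(w)\le Cd^{1-D}$ whenever $\log L\le d\le cL^{1/(3D-1)}$.*

*(b) Assume (A2). Let $w$ be a decreasing kernel of range at most $\kappa L$, chosen by any rule. The rule may use the data, $U$, and the true scene. Then*

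$$\mathcal R\ge cL^{-(D-1)/(3D-1)}.$$

The proof is in Appendix III. Under both assumptions, the best risk among decreasing kernels has exact order $L^{-(D-1)/(3D-1)}$, and equal weights attain it. In the plane, a window of radius $d\asymp n^{1/10}$ misclassifies a fraction of order $n^{-3/5}$. Part (b) covers information criteria, cross-validation, and oracle tuning. None of these brings a decreasing kernel to the benchmark of Proposition 2.

## 3.3 Arbitrary Kernels

In the plane, define the *arithmetic kernel*

$$w(v)=\frac{J}{\gcd(v_1,v_2)}\,\mathbb I(|v|_\infty\le d).\tag{5}$$

Each lattice direction in the window now carries a tension of order $Jd$. Under the window kernel, the coordinate axes carry a tension of order $Jd^2$.

**Theorem 4.** *(a) Assume (A1) and $D=2$. For each sufficiently large constant $J$ and each sufficiently small $c=c(J)$, kernel (5) with $d=\lfloor cL^{1/3}\rfloor$ has $\mathcal R(w)\le CL^{-1/3}$.*

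*(b) Assume (A2) and $D\ge2$. Every nonrandom kernel of range at most $\kappa L$ has*

$$\mathcal R(w)\ge cL^{-\gamma_D},\qquad\gamma_D=\frac{(D-1)^2}{3(D-1)^2+2(D-2)}.$$

The proof is in Appendix IV. In the plane, (5) attains the minimax rate with no logarithmic loss. By Corollary 1, its range $d\asymp n^{1/6}$ has the smallest order for which this is possible. For $D\ge3$ we have $\gamma_D<1/3$, whereas $(D-1)/(D+1)\ge1/2$. Thus, among the kernels of part (b), one that attains the minimax exponent exists if and only if $D=2$.

# 4 Many Classes, Corners, and Junctions

Let $D=2$, and fix the number of classes $g$ and an integer $M$.

**Definition 3.** A *piecewise smooth scene* assigns one of $g$ classes to each component of $[0,L]^2\setminus\Gamma$, where $\Gamma$ is a union of at most $M$ arcs in $[0,L]^2$. In suitable orthonormal coordinates, each arc is the graph of a function $f$ with $|f'|\le1$ and with $f'$ $1/(\rho L)$-Lipschitz. A point of an arc at distance $u$ from the nearer endpoint is at distance at least $\rho u$ from the other arcs and from the image border.

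Corners and junctions are allowed, but cusps are not. Since a strong prior rounds corners, we apply it only in a narrow band. Put $b=\lceil\log L\rceil$.

1. Give each pixel a pilot label, namely the most frequent Stage 1 label within distance $b$.
2. Freeze a pixel at its pilot label if all pilot labels within distance $4b$ agree.
3. For each class $i$, minimize (1) with kernel (5) and $h_s=2\mathbb I(\hat c_s=i)-1$. Hold each frozen pixel at 1 if its pilot label is $i$, and at 0 otherwise.
4. Allocate each pixel to a class whose minimizer labels it 1, or arbitrarily if there is none.

**Theorem 5.** *Assume (A1). For each sufficiently large $J$ and sufficiently small $c=c(J)$, this procedure with $d=\lfloor cL^{1/3}\rfloor$ satisfies $\mathbb EN/n\le Cn^{-2/3}$, uniformly over piecewise smooth scenes. With probability at least $1-2/n$, Step 3 consists of $g$ minimum cuts on graphs with $O(n^{2/3}\log^2n)$ edges.*

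The proof is in Appendix V. For $g\ge2$, large $M$, and small $\rho$, the class contains the test scenes. The rate is then optimal in the setting of Proposition 2(b).

# 5 Conclusions

Under (A1) and (A2), the accuracy of Potts smoothing on a randomly shifted grid is governed by the slab weight and the cone tension. For kernels that decrease with distance, these two sums determine the best rate in every dimension, and a square window of growing radius attains it. In the plane, a change of weights gives the minimax rate. In higher dimensions, no nonrandom attractive pair kernel of range at most $\kappa L$ does so.

The best exponent over all kernels remains open for $D\ge3$. For $D=3$, we have shown that the best risk lies between orders $L^{-2/7}$ and $L^{-1/4}$. Our tuning constants also depend on bounds for the curvature and the Stage 1 errors, and we have not proved that a data-driven rule selects them. The results are asymptotic, and we have not assessed performance at particular image sizes.

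# Appendices

## I. Proof of Theorem 1

Let $\varphi$ be $\rho$-regular, and let $B$ be the set of all pixels with $\varphi>0$. Write $w(E,E')=\sum_{s\in E,s'\in E'}w(s'-s)$. For a set $E\subset B$ of image pixels, put

$$\Delta(E)=\sum_{s\in E}\xi_s+w(E,B\setminus E)-w(E,B^c).$$

**Lemma 1.** *Under the hypotheses of Theorem 1, $N^*=\max\{|E|:\Delta(E)\le0\}$ satisfies $\mathbb E\,\mathbb I_GN^*\le C\delta L^{D-1}$.*

The lemma implies the theorem. Let $\varphi$ define the scene, and let $E=\{s\in B:\hat z_s=0\}$. Since $\hat z=1$ on $B\setminus E$, correcting the labels in $E$ changes $H$ by at most $-\Delta(E)$. Hence $\Delta(E)\le0$. The other errors are handled by using $-\varphi$ and exchanging the labels; almost surely no pixel has $\varphi=0$. The event $G^c$ contributes at most $1\le\delta L^{D-1}$ to $\mathbb EN$.

*Proof of Lemma 1.* Put $\alpha=\delta/(8r)=r/(8L)$. Tile the image by cubes $Q$ of side $\ell\in[\rho r/(64D),\rho r/(32D)]$. Let $Q^+$ be the set of points within distance $\ell$ of $Q$. Let $\varphi_Q$ be the linearization of $\varphi$ at the center of $Q$, and let $\nu_Q$ be the direction of $\nabla\varphi_Q$, chosen arbitrarily if this gradient vanishes. On $Q^+$,

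$$|\nabla\varphi-\nabla\varphi_Q|\le\alpha/2,\qquad|\varphi-\varphi_Q|\le\delta.\tag{6}$$

For small $c_0$, $\nabla\varphi$ varies by at most $\alpha$ along any segment $[s,s+v]$ with $w(v)>0$.

*Step 1: a flow with small divergence.* Let $\operatorname{clip}(u)=\max(-1,\min(1,u))$ and $\zeta(u)=\max(0,\min(1,4u-2))$. Define

$$\omega(x,v)=\zeta(|\nabla\varphi(x)|)\operatorname{clip}\Big(-\frac{v\cdot\nabla\varphi(x)}{\alpha|v|}\Big),\qquad\omega_{s,s+v}=\omega(s+v/2,v).$$

Then $\omega_{ss'}=-\omega_{s's}$ and $|\omega_{ss'}|\le1$. Since $\omega(s,\cdot)$ is odd,

$$\operatorname{div}(s):=\sum_vw(v)\omega_{s,s+v}=\sum_vw(v)\,[\omega(s+v/2,v)-\omega(s,v)].$$

The clipped factors in a bracket can differ only if $|v\cdot\nabla\varphi(s)|\le2\alpha|v|$. When $\zeta(|\nabla\varphi(s)|)>0$, such vectors lie in a single cone of the kind bounded in (2). Therefore

$$|\operatorname{div}(s)|\le\frac{2\tau}{\rho L}+\frac{c_0r}{2\alpha\rho L}.$$

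Averaging (2) over uniform $\nu$ gives $\tau\le Cc_0r^2/\delta=Cc_0L$. Thus $|\operatorname{div}(s)|\le a/2$ for small $c_0$.

Define

$$X(E)=\sum_{s\in E,\ s'\in B\setminus E}w(s'-s)(1+\omega_{ss'}),\qquad F=\sum_{s\in B,\ s'\notin B}w(s'-s)(1-\omega_{ss'}),$$

where $s$ ranges over image pixels. By antisymmetry, $\sum_E\operatorname{div}(s)$ is the weighted flow from $E$ to its complement. It follows that

$$\Delta(E)\ge\sum_{s\in E}\xi_s+X(E)-F-\tfrac a2|E|.\tag{7}$$

*Step 2: the mean of $F$.* Suppose that $(s,s+v)$ contributes to $F$, with $s\in Q$. The segment crosses $\{\varphi=0\}$, so $|\nabla\varphi|\ge1$ on it. The derivative of $\varphi$ in direction $v/|v|$ has negative mean on the segment, and exceeds $-\alpha$ at the midpoint. Its modulus is therefore at most $2\alpha$ throughout. Hence $0<\varphi(s)\le2\alpha|v|$ and, by (6), $|v\cdot\nu_Q|\le8\alpha|v|$.

By Fact 1, at most $C(L/\ell)^{D-1}$ cubes are involved, and the expected number of such $s$ in one cube is at most $C\alpha|v|\ell^{D-1}$. Summing over $v$ with (2) gives

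$$\mathbb EF\le C\alpha rL^{D-1}\le C\delta L^{D-1}.\tag{8}$$

*Step 3: counting error sets.* We claim that

$$Z=\sum_E\exp\{-\tfrac a4|E|-\lambda X(E)\}\quad\text{satisfies}\quad\mathbb E\log Z\le C\delta L^{D-1}.\tag{9}$$

Put $M_0=2\cdot4^D$, $a'=a/(4M_0)$, and $k=\lceil4/a'\rceil$. Take $C_0\ge8M_0/\lambda$, and take $c_0$ so small that $kc_0r\le\ell$. Let $u_i=2k4^i\delta/\rho$ for $1\le i\le I$, and let $u_{I+1}=\infty$. For each pair $(Q,i)$, define a cell of pixels and its enlargement by

$$P=\{s\in Q:u_i<\varphi_Q(s)\le u_{i+1}\},\qquad P^+=\{s\in Q^+:u_i/2<\varphi_Q(s)\le u_{i+1}\}.$$

By (6), $P^+\subset B$. Each pixel belongs to at most $M_0$ enlarged cells.

Let $V=\{v\ne0:-2^i\delta\le v\cdot\nu_Q\le0,\ |v|\le c_0r/i\}$. By (3) and symmetry, $V$ has total weight at least $C_0i/2$. Let $\mu$ be the probability distribution on $V$ proportional to $w$. For $v\in V$, two facts hold.

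- If $s\in P$, then $s+jv\in P^+$ for $0\le j\le ki$. Indeed, the displacement is at most $\ell$, and $\varphi_Q$ decreases by at most $ki2^i\delta/\rho\le u_i/2$.
- If $s,s+v\in P^+$, then $\omega_{s,s+v}\ge-1/2$, by (6).

Let $n_v$ count the $s\in E\cap P^+$ with $s+v\in P^+\setminus E$. The second fact and the bounded overlap give

$$\tfrac a4|E|+\lambda X(E)\ge\sum_{\text{cells}}\Big[a'|E\cap P^+|+2i\sum_v\mu(v)n_v\Big].$$

Let $R_v(E\cap P)$ be the number of maximal progressions of step $v$ in $E\cap P$. We call them runs. As $P$ is the set of pixels in a convex region, each progression $s+\mathbb Zv$ meets it in an interval.

A run that stops before the end of its interval is counted by $n_v$. If a run reaches the end, follow the progression for $ki$ further steps. Either one of these steps is counted by $n_v$, or all $ki$ new points belong to $E\cap P^+$. Different runs use different steps and points, so

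$$R_v(E\cap P)\le n_v+|E\cap P^+|/(ki).$$

Each bracket above is therefore at least $\frac{a'}2|E\cap P|+2i\sum_v\mu(v)R_v(E\cap P)$, which depends only on $E\cap P$. A subset of $P$ is determined by the starting points and lengths of its runs. Jensen's inequality now gives

$$\sum_{E'\subset P}e^{-a'|E'|/2-2i\sum_v\mu(v)R_v(E')}\le\Big(1+e^{-2i}\sum_{j\ge1}e^{-a'j/2}\Big)^{|P|}\le\exp(2e^{-2i}|P|/a').$$

The image pixels of $B$ that lie in no cell have $\varphi\le u_1+\delta$. Each contributes a factor of at most 2 to $Z$, and by Fact 1 their expected number is at most $C\delta L^{D-1}$. The cells with index $i$ contain at most $C4^i\delta L^{D-1}$ pixels in expectation. For $i<I$ this is Fact 1, and for $i=I$ it follows from $4^I\delta\ge L$. Since $4<e^2$, summation over $i$ proves (9).

*Step 4: conclusion.* We have $e^{aN^*/4}\le\sum_Ee^{a|E|/4-\lambda\Delta(E)}$. By (7), (A1), and $\lambda\le1$,

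$$\mathbb E[\mathbb I_Ge^{aN^*/4}\mid U]\le e^FZ.$$

Since $e^FZ\ge1$, Jensen's inequality yields $\frac a4\mathbb E[\mathbb I_GN^*\mid U]\le\log2+F+\log Z$. Apply (8) and (9). $\square$

## II. Proof of Theorem 2

The next lemma holds for each realization of the data, so it also applies to random kernels. Consider a face with normal $\nu$ and $x_1$-axis along $e$. For $1/L\le\delta\le1$ and $\sqrt{\delta L}\le r\le\kappa L/(2D)$, define

$$\begin{aligned}
N_0&=\#\{s\in K_1:0\le y\le\delta,\ \xi_s=-1\},\\
N_1&=\#\{s\in K_1:\delta/4\le y\le\delta/2,\ x_1/(4r)\bmod1\in[0.1,0.15]\},\\
N_2&=\#\{s\in K_4:0\le y\le\delta\},\\
V_e&=\{v\ne0:|v|\le r,\ v\cdot e\ge|v|/D,\ 0\le v\cdot\nu\le\delta|v|/(8Dr)\}.
\end{aligned}$$

**Lemma 2.** *In a test scene, let $\hat z$ minimize (1) for a kernel of range at most $\kappa L$, and let it make $N$ errors. There is a constant $C_2$ such that the following hold.*

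*(a) If $N\le cn$, then $\tau\le C_2L$.*

*(b) If $\tau\le C_2L$, the profile is $f=0$, and $S(\nu,\delta,\infty)\le1/4$, then $N\ge cN_0$.*

*(c) If $\tau\le C_2L$ and the profile is $f(x)=\delta\sin^2(\pi x_1/(4r))$, then*

$$(N_1-2N)\sum_{v\in V_e}w(v)|v|\le Cr(N+N_2).$$

*Proof.* (a) Comparison with the zero labeling shows that the pair term of $H(\hat z)$ is at most $n$. Since the scene contains half of $K_4$, the labeling $\hat z$ has at least $c'n$ ones. For $v$ in the support of $w$, let $k=\lceil\sqrt DL/|v|\rceil$. Then $\hat z$ and its translate by $kv$ have disjoint supports, so

$$\sum_s|\hat z_{s+v}-\hat z_s|\ge\frac1k\sum_s|\hat z_{s+kv}-\hat z_s|\ge cn|v|/L.$$

Multiply by $w(v)$ and sum.

For (b) and (c), we first prove a comparison inequality. For a pair $\pi=\{s,s+v\}$, put $w_\pi=w(v)$ and

$$q_\pi(z)=|z_s-z_{s+v}|-\operatorname{sign}(v\cdot\nu)(z_s-z_{s+v})\in[0,2].$$

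This is positive exactly when the labels differ and the end labeled 1 has a $y$-coordinate at least as large as the other. Since $\sum_vw(v)\operatorname{sign}(v\cdot\nu)=0$, differences of $H$ are unchanged when $|z_s-z_{s'}|$ is replaced by $q_\pi(z)$.

Let $\psi$ be a $1/(\kappa L)$-Lipschitz function with values in $[0,1]$, equal to 1 on $K_2$ and to 0 outside $K_3$. Given a labeling $z^\circ$ of $K_4$, replace $\hat z$ by $z^\circ$ on $\{\psi>u\}$, where $u$ is uniform on $(0,1)$. For $\pi=\{s,s'\}$ with $\psi(s)\ge\psi(s')$, the mean change in $q_\pi$ is at most

$$\psi(s)[q_\pi(z^\circ)-q_\pi(\hat z)]+2[\psi(s)-\psi(s')]\,\mathbb I(z^\circ_{s'}\ne\hat z_{s'}).$$

For pairs of positive weight, the last term vanishes unless $s'\in K_4\setminus K_2$. Its weighted sum over $s$ is at most $2\tau/(\kappa L)\le C$. As the replacement cannot decrease $H$,

$$\sum_{\pi\text{ meets }K_2}w_\pi q_\pi(\hat z)+\sum_s\psi(s)h_s(z_s^\circ-\hat z_s)\le\sum_{\pi\text{ meets }K_3}w_\pi q_\pi(z^\circ)+C\,\#\{s\in K_4\setminus K_2:z^\circ_s\ne\hat z_s\}.\tag{10}$$

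(b) Obtain $z^\circ$ from $z^*$ by assigning label 1 to the pixels counted by $N_0$. These have $h_s=1$, so the left side of (10) is at least $N_0-N$. A pair with $q_\pi(z^\circ)>0$ contains one of these pixels and has both ends in $\{0\le y\le\delta\}$. The right side is therefore at most $2S(\nu,\delta,\infty)N_0+CN\le N_0/2+CN$.

(c) Take $z^\circ=\mathbb I(y<0)$. Then $q_\pi(z^\circ)=0$, and $z^\circ$ differs from $\hat z$ at no more than $N+N_2$ pixels of $K_4$. Thus (10) gives

$$\sum_{v\in V_e}w(v)\sum_{s\in K_2}(\hat z_{s+v}-\hat z_s)_+\le C(N+N_2).\tag{11}$$

For $v\in V_e$, let $k=\lceil r/(v\cdot e)\rceil$. Then $kv\cdot e\in[r,2r]$, $k|v|\le2Dr\le\kappa L$, and $0\le kv\cdot\nu\le\delta/4$.

Let $s$ be counted by $N_1$. Since $\sin^2(0.15\pi)<1/4$, we have $z^*_s=0$. At $s+kv$, the phase lies in $[0.35,0.65]$ and $y\le3\delta/4$. Since $\sin^2(0.35\pi)>3/4$, we have $z^*_{s+kv}=1$. Hence

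$$N_1-2N\le\sum_{s\in K_1}(\hat z_{s+kv}-\hat z_s)_+\le\frac{2Dr}{|v|}\sum_{s\in K_2}(\hat z_{s+v}-\hat z_s)_+ .$$

Combine this with (11). $\square$

Now suppose that $\mathcal R(w)\le c_1\delta$. Then $N\le cn$ with positive probability, so (a) gives $\tau\le C_2L$. By (A2), $\mathbb EN_0\ge c\delta L^{D-1}$. For small $c_1$, part (b) therefore forces $S(\nu,\delta,\infty)>1/4$.

Both $\mathbb EN_1$ and $\mathbb EN_2$ have order $\delta L^{D-1}$. Taking expectations in (c) gives $\sum_{V_e}w(v)|v|\le Cr$. Let $e$ run over an orthonormal basis of $\nu^\perp$ and its negative. For $c_1\le1/(8D)$, the sets $\pm V_e$ cover the vectors counted in $T(\nu,c_1\delta/r,r)$. This proves Theorem 2. $\square$

## III. Proof of Theorem 3

(a) We apply Theorem 1 with $\delta=2\sqrt D\,d^{1-D}$ and $J\ge C_0$. The bound on $d$ gives $r\ge Kd^D$, where $K$ is as large as we wish when $c$ is small. Since $I\le2d$, every vector in the window has length at most $c_0r/I$.

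A window vector in the cone of (2) has $|v\cdot\nu|\le Cd^{2-2D}/K$. Any $D$ such vectors have a determinant of modulus at most $Cd^{1-D}/K<1$. The determinant is an integer, so it vanishes. These vectors thus lie in one hyperplane, which contains at most $(2d+1)^{D-1}$ window vectors. Hence $T\le CJd^D\le c_0r$.

The projections of $\{0,\dots,d\}^D$ onto $\nu$ are covered by $\lceil d^D/2^{i+1}\rceil$ intervals of length $2^i\delta$. One interval receives at least $\min(2^i,d^D)\ge i+1$ points. Subtracting one of these points from the others gives $i$ window vectors in the slab. This proves (3).

(b) Put $\delta=c_2L^{-(D-1)/(3D-1)}$ and $r=K\sqrt{\delta L}$. We will take $K$ large and then $c_2$ small. For large $L$, the other constants below depend on neither. We use a single test scene with two faces.

The first face has normal $\nu_*$ and profile 0. By Fact 2, lattice points in a slab of width $2\delta$ with this normal are at least $r_0=c\delta^{-1/(D-1)}$ apart. So a ball of radius $k\ge r_0$ contains at most $C\delta k^{D-1}$ of them. In particular, $N_0\le C\delta L^{D-1}$ always. Since $\mathbb EN_0\ge c\delta L^{D-1}$, the event

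$$\Omega=\{N_0\ge c'\delta L^{D-1}\}$$

has probability at least $c'$, for some $c'>0$.

The second face has the profile of Lemma 2(c), with

$$\nu=(\sin\vartheta,0,\dots,0,\cos\vartheta),\qquad e=(\cos\vartheta,0,\dots,0,-\sin\vartheta),\qquad\tan\vartheta=4/(\kappa L).$$

Its other axes are lattice axes. The pixels lie on hyperplanes $y=x_1\tan\vartheta+\text{const}$, whose intercepts are $1/\cos\vartheta$ apart. A bounded number of these meet $\{0\le y\le\delta\}$ within $K_4$, and at least one crosses this slab entirely within $K_1$. Each crossing occupies an $x_1$-interval of length $\kappa\delta L/4$. Since $1\ll r\ll\delta L$, for every $U$ we have

$$N_1\ge c\delta L^{D-1},\qquad N_2\le C\delta L^{D-1}.$$

Moreover, $V_e$ contains every nonzero $v$ with $v_D=0$, $v_1=|v|_\infty$, and $|v|\le r$.

Suppose that $\Omega$ occurs and that some decreasing kernel has a minimizer with $N\le c_3\delta L^{D-1}$, where $c_3$ is small. Lemma 2 gives

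$$\tau\le CL,\qquad\sum_{V_e}w(v)|v|\le Cr,\qquad S(\nu_*,\delta,\infty)>1/4.$$

Let $w_k=\max_{|v|\ge k}w(v)$. Every nonzero vector of length at most $k/D$ has weight at least $w_k$. The first two bounds therefore imply $w_k\le CLk^{-D-1}$ for $k\ge r_0$, and $w_k\le Crk^{-D}$ for $r_0\le k\le r$. Summing over the shells with radii $k=2^jr_0$,

$$S(\nu_*,\delta,\infty)\le C\delta\sum_kk^{D-1}w_k\le C\frac{\delta r}{r_0}+C\frac{\delta L}{r^2}\le CKc_2^{(3D-1)/(2D-2)}+\frac C{K^2}.$$

The right side is below $1/4$ for suitable $K$ and $c_2$, which is a contradiction. On $\Omega$, therefore, all decreasing kernels of range at most $\kappa L$ make more than $c_3\delta L^{D-1}$ errors. $\square$

## IV. Proof of Theorem 4

(a) Take $\delta=3/d$ and $J\ge4C_0$. Then $r\ge Kd$, with $K$ as large as we wish when $c$ is small. In particular, the range is at most $c_0r$.

Two window vectors in the cone of (2) have a determinant of modulus at most $C/K<1$. All such vectors are thus multiples $ku$ of one primitive vector $u$. Hence

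$$T\le2\sum_{1\le k\le d/|u|_\infty}\frac Jk\,k|u|\le2\sqrt2\,Jd\le c_0r.$$

For (3), project the square $\{0,\dots,\lfloor d/i\rfloor\}^2$ onto $\nu$. By the pigeonhole principle, some strip of width $2^i\delta$ contains $j\ge\min(2^i/i,(d/i)^2)$ of its points. List all of them in lexicographic order as $s_1,\dots,s_j$.

By convexity, every lattice point of the segment $[s_1,s_k]$ is among $s_1,\dots,s_k$. So the coordinates of $s_k-s_1$ have greatest common divisor at most $k-1$. Also $|s_k-s_1|\le\sqrt2d/i\le c_0r/i$. For $i\le I$ and large $L$, it follows that

$$S(\nu,2^i\delta,c_0r/i)\ge J\sum_{k=1}^{j-1}\frac1k\ge J\log j\ge Ji/4.$$

Theorem 1 applies.

(b) Put $\delta=c_2L^{-\gamma_D}$ and $r=K\sqrt{\delta L}$, and suppose that $\mathcal R(w)\le c_1\delta$.

By Siegel's pigeonhole argument, every integer vector $v$ with $|v|\le k$ is orthogonal to a nonzero integer vector of length at most $Ck^{1/(D-1)}$. Indeed, $q\mapsto q\cdot v$ takes $O(jk)$ values on $\{0,\dots,j\}^D$, so it is not injective when $j\ge Ck^{1/(D-1)}$. The lattice points of the ball of radius $k$ are therefore covered by $Ck^{D/(D-1)}$ hyperplanes through the origin. Applying (4) to each gives

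$$\sum_{|v|\le k}w(v)|v|\le Crk^{D/(D-1)}\qquad(1\le k\le r).\tag{12}$$

For uniform $\nu$, we have $\mathbb P(|v\cdot\nu|\le\delta)\le C\delta/|v|$. By a union bound, with probability at least $1/2$ the slab contains no nonzero lattice vector of length at most $r_0=c\delta^{-1/(D-1)}$. Averaging the slab condition in (4) therefore gives

$$\frac18\le C\delta\sum_{|v|>r_0}\frac{w(v)}{|v|}.\tag{13}$$

The vectors with $|v|>r$ contribute at most $C\delta\tau/r^2\le C/K^2$ to the right side. If $D=2$ and $c_2$ is small, then $r<r_0$ and there are no other terms. If $D\ge3$, summing (12) over dyadic shells bounds the other terms by

$$C\delta r\,r_0^{-(D-2)/(D-1)}\le CK\delta^{1/(2\gamma_D)}L^{1/2}=CKc_2^{1/(2\gamma_D)}.$$

Taking $K$ large and then $c_2$ small contradicts (13). $\square$

## V. Proof of Theorem 5

Each pilot window contains at least $b^2/2$ image pixels. By (A1) and a union bound, the following event has probability at least $1-1/n-ne^{-ab^2/2}\ge1-2/n$: $G$ occurs, and the pilot label is correct at every pixel more than $b$ from $\Gamma$. Its complement contributes at most 2 to $\mathbb EN$, so we work on this event.

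Every pixel more than $5b$ from $\Gamma$ is frozen correctly. Consider a pixel within $b$ of $\Gamma$ and more than $Cb$ from all arc endpoints. Within distance $4b$ of it, on the same side of the arc, there is a pixel more than $b$ from $\Gamma$. So if it is frozen, its label is correct. Incorrectly frozen pixels thus lie within $Cb$ of an endpoint.

There are $O(Lb)$ unfrozen pixels, and each has $O(db)$ unfrozen neighbors. The frozen neighbors can be absorbed into the linear term of (1). This gives the stated number of edges.

Fix a class $i$, an arc $y=f(x)$ with $x\in[x_0,x_1]$, and one side of the arc, say $y<f(x)$. Put $r_1=3\sqrt{bL}$ and $I'=[x_0+2r_1,x_1-2r_1]$. If $I'$ is nonempty, define

$$\varphi(x,y)=f(x)-\operatorname{dist}(x,I')^2/L-y$$

for $x\in[x_0,x_1]$, and continue it along its tangents in $x$ outside this interval. This function is $(\rho/3)$-regular. Let $B$ be the set of pixels with $\varphi>0$, and let

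$$W=\{s\in B:x\in[x_0,x_1],\ f(x)-y\le8b\}.$$

On $W$ we have $\operatorname{dist}(x,I')\le r_1$. Since $d+b=o(r_1)$, every pixel of $B$ that lies in $W$ or interacts with $W$ belongs to the strip

$$x_0+r_1/2\le x\le x_1-r_1/2,\qquad0<f(x)-y\le8b+3d.$$

By Definition 3, this strip is inside the image and is at least $cr_1$ from the other arcs and all endpoints. It therefore has a single true class, and its frozen pixels are correct. Those of its pixels that lie in $B\setminus W$ are more than $5b$ from $\Gamma$, so they are frozen.

Let $E\subset W$ be the set of errors in the binary problem for class $i$. Its pixels are unfrozen, and each of their neighbors in $B\setminus E$ has the correct binary label. Correcting a pixel $s\in E$ lowers the linear term of (1) by at least $\xi_s$. As in Appendix I, minimality gives $\Delta(E)\le0$.

Choose $J$ and $c$ as in Appendix IV, with $\rho/3$ in place of $\rho$. Lemma 1 then bounds the expected number of these errors by $CL/d$. There are at most $2Mg$ choices of class, arc, and side.

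Every remaining error lies within $5b$ of a portion of $\Gamma$ of length $O(r_1)$ at the end of an arc. This includes the arcs for which $I'$ is empty. There are $O(br_1)=o(L^{2/3})$ such pixels. A pixel whose $g$ binary labels are all correct is allocated correctly. Hence $\mathbb EN\le CL^{2/3}=Cn^{1/3}$. $\square$

# References

Arias-Castro, E. and D. L. Donoho (2009). Does median filtering truly preserve edges better than linear filtering? *Annals of Statistics 37*, 1172–1206.

Besag, J. (1986). On the statistical analysis of dirty pictures. *Journal of the Royal Statistical Society B 48*, 259–302.

Boykov, Y. and V. Kolmogorov (2003). Computing geodesics and minimal surfaces via graph cuts. In *Proceedings of the IEEE International Conference on Computer Vision*.

Cabré, X. (2020). Calibrations and null-Lagrangians for nonlocal perimeters and an application to the viscosity theory. *Annali di Matematica Pura ed Applicata 199*, 1979–1995.

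Chambolle, A., V. Duval, G. Peyré, and C. Poon (2017). Geometric properties of solutions to the total variation denoising problem. *Inverse Problems 33*, 015002.

Chambolle, A., M. Goldman, and M. Novaga (2014). Plane-like minimizers and differentiability of the stable norm. *Journal of Geometric Analysis 24*, 1447–1489.

Donoho, D. L. (1999). Wedgelets: nearly minimax estimation of edges. *Annals of Statistics 27*, 859–897.

Geman, S. and D. Geman (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Transactions on Pattern Analysis and Machine Intelligence 6*, 721–741.

Greig, D. M., B. T. Porteous, and A. H. Seheult (1989). Exact maximum a posteriori estimation for binary images. *Journal of the Royal Statistical Society B 51*, 271–279.

Hall, P. and M. Raimondo (1997). Approximating a line thrown at random onto a grid. *Annals of Applied Probability 7*, 648–665.

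Hall, P. and M. Raimondo (1998). On global performance of approximations to smooth curves using gridded data. *Annals of Statistics 26*, 2206–2217.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms 24*, 234–248.

Kim, K. and I. Ohn (2026). Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715.

Korostelev, A. P. and A. B. Tsybakov (1993). *Minimax Theory of Image Reconstruction*. New York: Springer.

Krähenbühl, P. and V. Koltun (2011). Efficient inference in fully connected CRFs with Gaussian edge potentials. In *Advances in Neural Information Processing Systems 24*.

Li, M. and S. Ghosal (2017). Bayesian detection of image boundaries. *Annals of Statistics 45*, 2190–2217.

Lombaert, H., Y. Sun, L. Grady, and C. Xu (2005). A multilevel banded graph cuts method for fast image segmentation. In *Proceedings of the IEEE International Conference on Computer Vision*.

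Mammen, E. and A. B. Tsybakov (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics 23*, 502–524.

Nguyen, H. D., G. J. McLachlan, J. F. P. Ullmann, and A. L. Janke (2016). Spatial clustering of time-series via mixture of autoregressions models and Markov random fields. arXiv preprint, January 2016.

Pagliari, V. (2020). Halfspaces minimise nonlocal perimeter: a proof via calibrations. *Annali di Matematica Pura ed Applicata 199*, 1685–1696.

Syring, N. and R. Martin (2020). Robust and rate-optimal Gibbs posterior inference on the boundary of a noisy image. *Annals of Statistics 48*, 1498–1513.
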